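\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\pt}[1]{\par\smallskip\noindent\underline{\textbf{#1}}\ }
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\LARGE\bf In Lipschitz Finite-Horizon Control, a Minimum of Two Polynomials Drives the HJB Residual to Zero, and Exactly $n+2$ Are Needed to Guarantee an Algebraic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small $L^\infty$ residual in the Hamilton-Jacobi-Bellman (HJB) equation certifies that the controller obtained from a suitable candidate value function is nearly optimal. When the true value function has kinks, however, it may be that no smooth candidate passes this test. We determine how many polynomial branches a candidate of the form $\min(\phi_1,\dots,\phi_k)$ needs. We consider finite-horizon problems with $n$ states, a compact input set, no state constraints, and continuous data that are Lipschitz in the state. For every such problem, and whatever the value of $n$, two branches make the residual arbitrarily small on any bounded region. If the data are also Lipschitz in time, the best residual at degree $d$ is bounded by a negative power of $\log d$ with two branches, and by a negative power of $d$ with $n+2$ branches. Both thresholds are sharp in the worst case. For every $n$ we give a problem, with polynomial data on the region considered, for which one branch leaves a positive residual and $n+1$ branches with unrestricted coefficients cannot do better than order $(\log d\,\log\log d)^{-2}$.
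\end{abstract}

\section{Introduction}
Dynamic programming treats a finite-horizon Optimal Control Problem (OCP) in two stages. One first solves the Hamilton-Jacobi-Bellman (HJB) equation for the Value Function (VF), and then obtains a controller by minimizing the Hamiltonian. In practice the first stage returns only a candidate, $J$. For a class of admissible candidates, Jones and Peet~\cite{JP25} proved that the suboptimality of the resulting controller is bounded in terms of the $L^\infty$ HJB residual and the terminal error of $J$, and hence in terms of the $W^{1,\infty}$ distance from $J$ to the VF. They showed that $W^{1,p}$ with $p<\infty$ does not suffice, and recommended that numerical methods minimize the residual or the $W^{1,\infty}$ error. Related residual estimates appear in~\cite{GD,Liu}, and training in the $L^\infty$ norm was advocated in~\cite{Wang}.

This leaves open whether the recommended quantities can be made small. The VF is typically not differentiable, and then smooth functions cannot converge to it in $W^{1,\infty}$. Rounding off a kink also generally creates a residual of order one in the transition layer, however thin that layer is (see, e.g.,~\cite{Jim}). The polynomial subsolutions of~\cite{JP20} converge in $L^1$, which does not control the residual.

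A natural remedy is to build kinks into the candidate by taking a pointwise minimum of smooth functions, which we call \emph{branches}. This is the basis of max-plus methods~\cite{FM,GMQ} and min-plus networks~\cite{DDM}. Inf-convolution, which takes a minimum of infinitely many quadratics, is known to yield near-optimal feedback~\cite{IK,KV24}, and finite minima of quadratics serve the same purpose in~\cite{AB,BP}. The closest work is that of Kunisch and V\'asquez-Varas~\cite{KV26}. They approximate semiconcave functions by smoothed minima of finitely many branches, and prove convergence in $W^{1,p}$ together with uniform convergence of gradients on certain subsets. In these approximation results the number of branches is infinite or is allowed to grow with the accuracy. For quadratic branches with a fixed Hessian it must in general grow~\cite{GMQ}.

In this paper we fix the number $k$ of branches and increase their degree $d$. Our main result, Theorem~\ref{thm:main}, shows that for problems with $n$ states, compact input set and Lipschitz data there are three worst-case regimes. For $k=1$ the residual need not tend to zero. For $2\le k\le n+1$ it always does, but in the worst case only logarithmically in $d$. For $k\ge n+2$ it decays algebraically. No convexity, controllability, input-affine structure or semiconcavity is assumed. In particular two branches suffice even when many optimal trajectories leave the same point.

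The proofs borrow several tools. We start from a finite minimum of quadratics, as in~\cite{AB,BP}, and use the shifted cube coverings familiar from Kolmogorov's superposition theorem and from Ostrand~\cite{Ost}. To reach two branches we deform gradients slowly across many length scales. The logarithmic cutoff that does this is the device behind Gromov's local flexibility lemma, proved by B\"ar and Hanke~\cite{BH}. The lower bound shows that many scales are unavoidable, in the spirit of John's estimates for rotation under small strain~\cite{John}.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $B_r(z)$ for the open ball, $\bar B_r$ for the closed ball about the origin, and $D^-V$ for the Fr\'echet subdifferential. We put $N:=n+1$ and write $z=(t,x)$ for points and $P=(p,q)$ for gradients in $\R^N$. The gradient $\nabla$ is taken in $(t,x)$. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. These, and the constants in $O(\cdot)$, depend only on the OCP and on the region considered.

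\section{Optimal Control Problems}
For $(t_0,x_0)\in[0,T]\times\R^n$ let
\begin{equation}\label{ocp}
V^*(t_0,x_0):=\inf_u\Big\{\int_{t_0}^Tc(t,x(t),u(t))\,dt+g(x(T)):\ \dot x=f(t,x,u),\ x(t_0)=x_0\Big\},
\end{equation}
where the infimum is over \emph{admissible inputs}, that is, measurable $u:[t_0,T]\to U$. The \emph{loss} $L(u,x_0)$ is the cost of $u$ from $(0,x_0)$ minus $V^*(0,x_0)$. We work with the problem class of~\cite{JP25}.

\begin{definition}\label{def:L}
OCP~\eqref{ocp} is of \textbf{class $L$} if $U\subset\R^m$ is nonempty and compact, $g$ is Lipschitz, and $f,c$ are continuous and Lipschitz in $x$ uniformly in $(t,u)$. It is of \textbf{class $L^+$} if $f,c$ are also Lipschitz in $t$, uniformly for $u\in U$ and $x$ in bounded sets.
\end{definition}

For such problems $|f|\le\beta_f(1+|x|)$ for some $\beta_f$. Trajectories from $x_0$ therefore stay in the ball of radius $(1+|x_0|)e^{\beta_fT}-1$. We fix $R>0$ and put $Q:=[0,T]\times\bar B_R$.

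The HJB equation is $F(z,\nabla V(z))=0$ with $V(T,\cdot)=g$, where
\[
F(z,P):=p+\min_{u\in U}H(z,u,q),\qquad H(z,u,q):=c(z,u)+q\cdot f(z,u).
\]
The function $F(z,\cdot)$ is concave. For $z,z'$ in a fixed bounded set it is $C$-Lipschitz, and
\[
|F(z,P)-F(z',P)|\le(1+|P|)\,\omega(|z-z'|)
\]
for a modulus of continuity $\omega$. In class $L^+$ we may take $\omega(r)=Cr$.

\begin{lemma}[\cite{BCD,BJ}]\label{lem:V}
For a class $L$ problem, $V^*$ is locally Lipschitz, with constants that depend only on the Lipschitz and growth bounds of the data and an upper bound on the horizon. Moreover $F(z,P)=0$ whenever $0<t<T$ and $P\in D^-V^*(z)$.
\end{lemma}

\begin{definition}
For a Lipschitz function $J$ on $Q$ let
\[
\delta_1:=\esssup_{z\in Q}|F(z,\nabla J(z))|,\qquad \delta_2:=\max_{x\in\bar B_R}|J(T,x)-g(x)|.
\]
The \textbf{residual} of $J$ is $\Res(J):=\max\{\delta_1,\delta_2\}$. The best residual with $k$ branches of degree $d$ is
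\[
E_k(d):=\inf\{\Res(\min(\phi_1,\dots,\phi_k)):\ \phi_j\in\R[t,x],\ \deg\phi_j\le d\}.
\]
\end{definition}
Clearly $E_k(d)$ is non-increasing in $k$ and in $d$.

\noindent\textbf{The Sampled Controller.} Let $J=\min_j\phi_j$ with finitely many $C^1$ branches. Let $Z_j$ be the closure of the interior of $\{z\in Q:\phi_j(z)=J(z)\}$. Boundaries of closed sets are nowhere dense, so the $Z_j$ cover $Q$. By continuity,
\begin{equation}\label{Zj}
|F(z,\nabla\phi_j(z))|\le\delta_1\quad\text{for }z\in Z_j.
\end{equation}
At each sampling time the \emph{sampled controller} picks $j$ with $z\in Z_j$, picks $u$ minimizing $H(z,u,\nabla_x\phi_j(z))$, and holds this input for a period $\Delta$. Sampling, as in~\cite{CLSS}, removes the need to assume that a discontinuous closed loop has solutions. The next lemma is the sampled form of~\cite[Prop.~1]{JP25}.

\begin{lemma}\label{lem:dp}
Let $J$ be as above. There is a function $\eta$, with $\eta(\Delta)\to0$ as $\Delta\to0$, such that the following holds. For a trajectory $z(s)=(s,x(s))\in Q$, $s\in[t,t']$, put
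\[
D:=J(z(t'))-J(z(t))+\int_t^{t'}c(z(s),u(s))\,ds.
\]
Then $D\ge-\delta_1(t'-t)$ for every admissible input, and $D\le(\delta_1+\eta(\Delta))(t'-t)$ for the sampled controller started at time $t$. Consequently, if $(1+|x_0|)e^{\beta_fT}-1\le R$, the input $u$ generated by the sampled controller satisfies
\begin{equation}\label{loss}
L(u,x_0)\le2T\delta_1+2\delta_2+T\eta(\Delta).
\end{equation}
\end{lemma}
\begin{proof}
Almost every $s$ is a point of differentiability of $z(\cdot)$ and $J(z(\cdot))$ and a non-isolated point of some set $\{s:z(s)\in Z_j\}$. At such a point $\frac{d}{ds}J(z(s))=\frac{d}{ds}\phi_j(z(s))\ge-c-\delta_1$ by~\eqref{Zj}. This gives the first inequality.

For the sampled controller, $\nabla\phi_j\cdot(1,f)+c\le\delta_1$ at the start of a period. By uniform continuity this quantity is at most $\delta_1+\eta(\Delta)$ throughout the period. Since $J=\phi_j$ at the start and $J\le\phi_j$ at the end, summation gives the second inequality. Applying both on $[0,T]$ gives~\eqref{loss}.
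\end{proof}

\section{Residual Bounds for Minima of Polynomials}
By Lemma~\ref{lem:dp}, a minimum of polynomials with small residual yields a nearly optimal controller. Our main result says when such candidates exist. Its proof is completed at the end of the section.

\begin{theorem}\label{thm:main}
Let $n\ge1$.
\begin{enumerate}
\item For every class $L$ problem and every $R>0$, we have $E_2(d)\to0$ as $d\to\infty$.
\item There is $a(n)>0$ such that, for every class $L^+$ problem, every $R>0$ and all $d\ge2$,
\[
E_2(d)\le C(\log d)^{-a(n)},\qquad E_{n+2}(d)\le C\,d^{-1/(5(n+2)^2)}.
\]
\item There is a class $L^+$ problem, whose data are polynomial for $|x|\le3$, such that for $R=3$ and all $d\ge16$,
\[
E_1(d)\ge\kappa,\qquad E_{n+1}(d)\ge\frac{\kappa}{(\log d\,\log\log d)^2}.
\]
\end{enumerate}
\end{theorem}

For the upper bounds we construct smooth branches that solve the HJB equation approximately wherever they are close to being minimal. Given functions $\phi_1,\dots,\phi_k$ with minimum $J$, the set of \emph{$\gamma$-active} indices at $z$ is
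\[
\A_\gamma(z):=\{j:\phi_j(z)\le J(z)+\gamma\}.
\]
We often use the following observation. If each branch is changed by at most $\gamma/8$, then an index that is $\gamma/4$-active afterwards was $\gamma/2$-active before.

\begin{definition}
Let $\eps,\gamma\in(0,1]$. Smooth functions $\phi_1,\dots,\phi_k$ on $\R^N$ form an \textbf{$(\eps,\gamma)$-family} if their minimum has $\delta_2\le\eps$, and $|F(z,\nabla\phi_j(z))|\le\eps$ for all $z\in Q$ and $j\in\A_\gamma(z)$. We call $\gamma$ the \textbf{gap}.
\end{definition}

\begin{lemma}\label{lem:poly}
Suppose an $(\eps,\gamma)$-family has at most $k$ branches, whose first and second derivatives are bounded on $Q$ by $K\ge1$. Then $E_k(d)\le C\eps$ for $d\ge C\big(K/\eps+\sqrt{K/(\eps\gamma)}\big)$.
\end{lemma}
\begin{proof}
By the simultaneous Jackson theorem on a compact convex set~\cite{BBL}, each $\phi_j$ is approximated on $Q$ by a polynomial of degree at most $d$ with error at most $CK/d^2\le\eps\gamma/2$ in value and $CK/d\le\eps$ in gradient. Almost everywhere, the gradient of the minimum of these polynomials is the gradient of one that attains the minimum. Its index is $\gamma$-active for the original family.
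\end{proof}

\noindent\textbf{Constructing $n+2$ Branches.} In general position, at most $N+1=n+2$ functions on $\R^N$ tie at any point. We make this quantitative and then use it to regroup the branches.

\begin{proposition}\label{prop:n2}
For every class $L$ problem and all small $\lambda>0$ there is an $(\eps,\gamma)$-family with at most $n+2$ branches, where
\[
\eps=C(\lambda+\omega(C\lambda)),\qquad\gamma=\kappa\lambda^{5N^2+8N+5}.
\]
Its gradients are bounded by $C$ and its second derivatives by $C/\gamma$.
\end{proposition}
\begin{proof}
Part~1 builds a family with many branches. Parts~2 and~3 describe two operations on families. Part~4 applies them a number of times that depends only on $n$.

\pt{Part 1 (Many branches):}
Extend $f$ and $c$ to be constant in time outside $[0,T]$, move the terminal time to $T+3\Lambda\lambda$, and let $V$ be the resulting VF. By Lemma~\ref{lem:V} we can choose $\Lambda\ge1$, independently of small $\lambda$, so that $V$ is $\Lambda$-Lipschitz on $Q':=[-1,T+3\Lambda\lambda]\times\bar B_{R+1}$. Put
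\[
W(z):=\min_{y\in Q'}\{V(y)+|z-y|^2/(2\lambda)\}.
\]
Then $|W(T,\cdot)-g|\le C\lambda$ on $\bar B_R$. For $a\in Q$, a minimizer $y_a$ satisfies $|y_a-a|\le2\Lambda\lambda$, so it is interior to $Q'$. Hence $P_a:=(a-y_a)/\lambda\in D^-V(y_a)$, and
\begin{equation}\label{prox}
|P_a|\le2\Lambda,\qquad F(y_a,P_a)=0,\qquad W(z)\le W(a)+P_a\cdot(z-a)+\frac{|z-a|^2}{2\lambda}.
\end{equation}
In particular $W$ is $2\Lambda$-Lipschitz on $Q$.

Call a finite collection of $C$-Lipschitz functions on $\R^N$ \emph{$\gamma$-regular} if its minimum $J$ satisfies $|J-W|\le C\lambda$ on $Q$ and the following holds: for $z\in Q$ and $j\in\A_\gamma(z)$, there is $a\in Q$ with $|a-z|\le C\lambda$ such that $y\mapsto\phi_j(y)-P_a\cdot y$ is $C\lambda$-Lipschitz on $B_\gamma(z)$.

For $a$ in a $\lambda^3$-net of $Q$ with at most $C\lambda^{-3N}$ points, define
\[
\phi_a(z):=W(a)+P_a\cdot(z-a)+\min\{|z-a|^2/\lambda,\ 5\Lambda|z-a|\}.
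\]
These functions are $12\Lambda$-Lipschitz. On $Q$ we have $\phi_a\ge W+\min\{|z-a|^2/(2\lambda),\Lambda|z-a|\}$, while the nearest net point gives $J\le W+C\lambda^3$. If $a$ is $\lambda^3$-active at $z$, it follows that $|z-a|\le C\lambda^2$. The collection is therefore $\lambda^3$-regular.

\pt{Part 2 (General position):}
\emph{A $\gamma$-regular collection of $k$ functions can be perturbed to a $\gamma'$-regular one, with $\gamma'=\kappa\lambda\gamma k^{-(N+2)}$, such that $|\A_{\gamma'}(z)|\le N+1$ for all $z\in Q$.}

Let $\ell=\kappa\gamma$ and $\sigma=\lambda\ell$. Fix a Lipschitz $\chi:\R^N\to[0,1]$ that equals $1$ on $[0,1]^N$ and vanishes outside $(-\frac12,\frac32)^N$. Add to $\phi_j$ the function
\[
\xi_j(z):=\sigma\sum_{m\in\Z^N}X_{j,m}\,\chi(z/\ell-m),
\]
where the $X_{j,m}$ are independent and uniform on $[0,1]$. Each $\xi_j$ is $C\lambda$-Lipschitz with values in $[0,3^N\sigma]$. Thus indices that are $\gamma'$-active afterwards were $\gamma$-active before, and regularity is preserved.

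Fix a cube $\Gamma=\ell(m+[0,1]^N)$ that meets $Q$. Call it \emph{bad} if some set $I$ of $N+2$ indices is $\gamma'$-active at a point of $\Gamma\cap Q$ after the perturbation. By regularity we need only consider sets $I$ for which, on $\Gamma$, each $\phi_j$ with $j\in I$ is a linear function $P_j\cdot z$ plus a $C\lambda$-Lipschitz function. For such $I$ define the norm
\[
\|\zeta\|_I:=\lambda|\zeta|+\max_{i,j\in I}|(P_i-P_j)\cdot\zeta|.
\]
In this norm the differences $\phi_i+\xi_i-\phi_j-\xi_j$, $i,j\in I$, are $C$-Lipschitz on $\Gamma$. Also, the set of points of $\Gamma$ at which the unperturbed $\phi_j$, $j\in I$, agree to within $C\sigma$ has diameter at most $C\sigma$. This set therefore has a deterministic $\gamma'$-net with at most $(C\sigma/\gamma')^N$ points.

If $I$ makes $\Gamma$ bad, then its $N+2$ perturbed functions agree to within $C\gamma'$ at a net point. Condition on all variables other than $X_{j,m}$, $j\in I$. The $N+2$ values at a given net point are then independent and uniform on intervals of length $\sigma$, so they agree in this way with probability at most $(C\gamma'/\sigma)^{N+1}$. Hence $\Gamma$ is bad with probability at most $Ck^{N+2}\gamma'/\sigma$.

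This event is mutually independent of the corresponding events for all but $5^N-1$ other cubes. The Lov\'asz local lemma~\cite[Ch.~5]{AS} states that finitely many such events can all be avoided if each has probability at most $1/(e\,5^N)$. Our choice of $\gamma'$ ensures this.

\pt{Part 3 (Regrouping):}
Let $K_j:=\{z\in Q:\phi_j(z)=J(z)\}$ for a $\gamma$-regular collection. Suppose each $K_j$ is a union of sets $S_{j,\alpha}$, indexed by \emph{colors} $\alpha$, with $\dist(S_{i,\alpha},S_{j,\alpha})\ge\ell=\kappa\gamma$ for $i\ne j$. Omitting empty sets and unused colors, put
\[
\psi_\alpha(z):=\min_j\{\phi_j(z)+\lambda\dist(z,S_{j,\alpha})\}.
\]
\emph{Then the $\psi_\alpha$ are $\gamma'$-regular with $\gamma'=\kappa\lambda\gamma$.}

Indeed $\min_\alpha\psi_\alpha=J$ on $Q$. Suppose $\alpha$ is $\gamma'$-active at $z\in Q$ and $j$ attains the minimum defining $\psi_\alpha(z)$. Then $j$ is $\gamma'$-active and $\dist(z,S_{j,\alpha})\le\gamma'/\lambda\le\ell/2$. Every other term in that minimum is at least $J(z)+\lambda\ell/2$. So $j$ attains the minimum throughout $B_{\gamma'}(z)$, where $\psi_\alpha-\phi_j$ is consequently $\lambda$-Lipschitz.

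\pt{Part 4 (Reducing the number of branches):}
Apply Part~2 to the collection of Part~1, and call the new gap $\gamma$. For $\ell=\kappa\gamma$, a cube of side $\ell$ meets at most $N+1$ of the sets $K_j$, because all the corresponding indices are $\gamma$-active at a common point of $Q$.

For $i=0,\dots,N$, let $G_i$ be the set of points all of whose coordinates are at distance at least $\ell/(2N+2)$ from $\ell(\Z+\frac{i}{N+1})$. Each $G_i$ is a union of cubes at mutual distance at least $\ell/(N+1)$. These sets cover $\R^N$, since each coordinate of a point excludes at most one $i$. In each cube $\Gamma$ of $G_i$, number the sets $K_j$ that meet it, and give $K_j\cap\Gamma$ the color $(i,\text{number})$. Part~3 now leaves at most $(N+1)^2$ branches.

While the number $k$ of branches exceeds $N+1$, apply Part~2, call the new gap $\gamma$, and use the colors $\alpha=1,\dots,k-1$ with
\[
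S_{\alpha,\alpha}:=K_\alpha,\qquad S_{k,\alpha}:=\{z\in K_k:\alpha\notin\A_\gamma(z)\}.
\]
The sets $S_{k,\alpha}$ cover $K_k$ because $|\A_\gamma(z)|\le N+1<k$. The Lipschitz bound gives $\dist(S_{k,\alpha},K_\alpha)\ge\kappa\gamma$. Part~3 therefore removes a branch.

There are at most $N(N+1)$ such rounds, and each multiplies the gap by $\kappa\lambda^2$. The final gap is thus at least $\gamma=\kappa\lambda^b$, where
\[
b=3+\big(2+3N(N+2)\big)+2N(N+1)=5N^2+8N+5.
\]
Finally, mollify the branches at radius $\kappa\gamma$. The second derivatives are then at most $C/\gamma$. At a point $z\in Q$, the gradient of any $\gamma/4$-active branch is within $C\lambda$ of some $P_a$ with $|y_a-z|\le C\lambda$. The claim follows from~\eqref{prox}.
\end{proof}

\noindent\textbf{Reducing to Two Branches.} Fix a small $\eps>0$. We call a quantity \emph{moderate} if it is at most $C\eps^{-b}$, and \emph{tame} if it is at most $\exp(C\eps^{-b})$, where $b$ depends only on $n$. An \emph{$\eps$-family} is an $(\eps,\gamma)$-family with at most $n+2$ branches such that, on $Q$, the gradients are bounded by a moderate number $M\ge1$, and the second derivatives and $1/\gamma$ are tame. The gap may be decreased at will, provided its reciprocal stays tame.

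These conventions are for class $L^+$. For class $L$ the same proofs apply with ``tame'' read as ``finite'', and with Lipschitz continuity in $z$ with a tame constant read as uniform continuity. No moderate bound involves $\omega$. The cutoff and smoothing tools that we use are collected in Lemma~\ref{lem:tools} of Appendix~A.

For a nonempty set $I$ of indices define its \emph{height}
\[
h_I(z):=\max\{F(z,P):P\in\conv\{\nabla\phi_i(z):i\in I\}\}.
\]
If $I\subset\A_\gamma(z)$, then $F\ge-\eps$ on this convex hull by concavity. The height therefore measures the residual created by rounding off the kink between the branches in $I$. Our first lemma merges branches that meet only at kinks of small height.

\begin{lemma}\label{lem:merge}
Consider an $\eps$-family with gap $\gamma$, and sets $S_{j,\alpha}\subset Q$, $\alpha=1,\dots,k'$, with $k'\le n+2$ and $\bigcup_\alpha S_{j,\alpha}=Q$ for each $j$. Put
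\[
I_\alpha(z):=\{j\in\A_\gamma(z):\dist(z,S_{j,\alpha})\le\gamma\}.
\]
If every nonempty $I_\alpha(z)$, $z\in Q$, has height $O(\eps)$ at $z$, then there is a $C\eps$-family with $k'$ branches.
\end{lemma}
\begin{proof}
Let $\sigma=\eps\gamma$. Take smooth $\beta_{j,\alpha}:\R^N\to[0,\sigma]$ that vanish on $S_{j,\alpha}$, equal $\sigma$ outside its $\gamma$-neighborhood, and have gradient $O(\eps)$ and tame second derivatives. Put
\[
\psi_\alpha:=-\lambda\log\sum_{j=1}^k\exp\big(-(\phi_j+\beta_{j,\alpha})/\lambda\big),
\]
where $\lambda\log k\le\eps$ and $Me^{-\sigma/(2\lambda)}\le\kappa\eps$. We can take $1/\lambda$ tame. On $Q$ we have $J-\eps\le\min_\alpha\psi_\alpha\le J$.

The gradient $\nabla\psi_\alpha$ is the convex combination of the $\nabla(\phi_j+\beta_{j,\alpha})$ with weights $\exp((\psi_\alpha-\phi_j-\beta_{j,\alpha})/\lambda)$. Suppose $\alpha$ is $\sigma/2$-active at $z\in Q$. If $j\notin I_\alpha(z)$, then $\phi_j+\beta_{j,\alpha}\ge J+\sigma$ at $z$, so the weight of $j$ is at most $e^{-\sigma/(2\lambda)}$. Hence $I_\alpha(z)$ is nonempty, and $\nabla\psi_\alpha(z)$ is within $O(\eps)$ of $\conv\{\nabla\phi_j(z):j\in I_\alpha(z)\}$. On that set $|F|=O(\eps)$.
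\end{proof}

The next lemma makes kinks have small height near a set of almost constant-time hyperplanes. It will allow us to treat small cells independently of one another.

\begin{lemma}\label{lem:cut}
Consider an $\eps$-family $(\phi_j)$ with gap $\gamma$ and gradient bound $M$, and a set $I$ of indices. Let $\nu=(1,\xi)$ with $|\xi|\le1$ and $|\xi|\max_{Q\times U}|f|\le\frac12$. Let $\Pi:=\{z:\nu\cdot z\in\ell\Z\}$, where $1/\ell$ is tame. Then there is a $C\eps$-family $(\psi_j)$, with gap $\gamma'\le\gamma$ and gradient bound $CM$, such that $\psi_j=\phi_j$ for $j\notin I$. At every $z\in Q$ its set $\A'(z)$ of $\gamma'$-active indices lies in $\A_\gamma(z)$, and the following hold.
\begin{enumerate}
\item[(a)] Either $\nabla\psi_j(z)=\nabla\phi_j(z)$ for all $j\in\A'(z)$, or else $\dist(z,\Pi)\le\gamma$, $I\subset\A_\gamma(z)$, and
\begin{equation}\label{cutgrad}
\nabla\psi_i(z)=(1-\theta)\nabla\phi_i(z)+\theta\nabla\bar\phi(z)-e_i\nu+O(\eps)\quad\text{for }i\in I.
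\end{equation}
Here $\bar\phi$ is the mean of the $\phi_i$, $i\in I$, and $\theta\in[0,1]$, $0\le e_i\le CM$.
\item[(b)] If $\dist(z,\Pi)\le\gamma'$ and $I\subset\A'(z)$, then $I$ has height $O(\eps)$ at $z$ in the new family.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z\in Q$ and $s\in[0,1]$, put $P_i^s:=(1-s)\nabla\phi_i+s\nabla\bar\phi$. Let $e_i(z,s)$ be the least $e\ge0$ with $F(z,P_i^s-e\nu)\le F(z,\nabla\phi_i)$. Since $\nu\cdot(1,f)\ge\frac12$, the left side decreases in $e$ at rate at least $\frac12$. So $e_i(z,0)=0$ and $e_i\le CM$, and $e_i$ is $CM$-Lipschitz in $s$ and Lipschitz in $z$ with a tame constant. If $I\subset\A_\gamma(z)$, concavity gives
\begin{equation}\label{cutres}
F(z,P_i^s-e_i\nu)=\min\{F(z,P_i^s),F(z,\nabla\phi_i)\}\in[-\eps,\eps].
\end{equation}
Let $\tilde e_i$ be a smoothing of $e_i$ with error at most $\eps$, and let $\theta$ be a logarithmic cutoff with parameters $\mu,r_0,r_1$, both as in Lemma~\ref{lem:tools}. Let $\tau(z)$ be $\nu\cdot z$ minus the nearest element of $\ell\Z$. For $i\in I$ define
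\[
D_i:=\phi_i-\bar\phi,\qquad r:=\Big(\tau^2+\sum_{j\in I}D_j^2\Big)^{1/2},\qquad\psi_i:=\bar\phi+(1-\theta(r))D_i-\tau\,\tilde e_i(z,\theta(r)).
\]
For $r_1<\ell/2$ these functions are smooth. Where $r\ge r_1$ they agree with the $\phi_i$ in value and gradient. Where $r<r_1$, the gradient $\nabla\psi_i$ differs from $P_i^{\theta}-\tilde e_i\nu$ by at most
\[
CM\mu\,(1+|\partial_s\tilde e_i|)+r_1|\nabla_z\tilde e_i|.
\]
Choose $1/\mu$ moderate and $1/r_1$ tame so that this is at most $\eps$, $r_1\le\gamma/4$, and $|\psi_i-\phi_i|\le CMr_1\le\eps\gamma/8$ on $Q$. Then $1/r_0$ and the new second derivatives are tame.

Take $\gamma'\le\gamma/4$, so that $\A'(z)\subset\A_{\gamma/2}(z)$. If $r\ge r_1$ or $I\cap\A'(z)=\emptyset$, the first alternative in (a) holds. Otherwise the $\phi_i(z)$, $i\in I$, agree to within $2r_1\le\gamma/2$, and the second alternative holds. By~\eqref{cutres} we have a $C\eps$-family.

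Under the hypotheses of (b), $|\tau|\le2\gamma'$ and $|\psi_i-\psi_j|\le\gamma'$ for $i,j\in I$. Since $\sum_iD_i=0$, this gives $(1-\theta(r))r\le CM\gamma'$. As $\theta=1$ on $[0,r_0]$, we get $1-\theta(r)\le CM\gamma'/r_0$. This is at most $\eps/M$ for a suitable $\gamma'$ with tame reciprocal. By~\eqref{cutgrad} the new gradients are then within $O(\eps)$ of the points $\nabla\bar\phi-e_i\nu$, which lie on a line along which $F$ is monotone. Their height is therefore $O(\eps)$.
\end{proof}

We now treat the points where three branches meet. Define the \emph{width}
\[
w_{ij}(z):=\max_{u,u'\in U}\ \nabla_x(\phi_i-\phi_j)(z)\cdot\big(f(z,u)-f(z,u')\big).
\]
The following lemma rotates two kinks near their intersection until one of them has small height.

\begin{lemma}\label{lem:rot}
Consider an $\eps$-family with gap $\gamma$ and a closed set $\Omega\subset\R^N$. Put
\[
\mathcal O:=\{z\in Q\cap\Omega:\ \{1,2,3\}\subset\A_\gamma(z),\ h_{12}(z)\ge4\eps,\ h_{23}(z)\ge4\eps\}.
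\]
Suppose that the $\gamma$-neighborhood of $\mathcal O$ lies in $\Omega$, and that
\begin{equation}\label{order}
w_{13}\ge\max\{w_{12},w_{23}\}-\eps\quad\text{on }\mathcal O.
\end{equation}
Then we can add to $\phi_1$ and $\phi_3$ functions, of size at most $\eps\gamma/8$ on $Q$ and with supports meeting $Q$ only within $\mathcal O$, to obtain a $C\eps$-family with gap $\gamma'\le\gamma/4$ and the following property. In the new family, $\min\{h_{12},h_{23}\}\le C\eps$ at every point of $Q\cap\Omega$ at which $1,2,3$ are all $\gamma'$-active. All bounds are uniform in $\Omega$.
\end{lemma}
\begin{proof}
Throughout, $j\in\{1,3\}$. Put $a_j:=\phi_j-\phi_2$. For $z\in Q$ put $X_j(u):=\nabla a_j\cdot(1,f(z,u))$ and $S:=X_1+X_3$, and define the concave function
\[
G(y_1,y_3):=F(z,\nabla\phi_2+y_1\nabla a_1+y_3\nabla a_3)=\min_{u\in U}\{G_0(u)+y_1X_1(u)+y_3X_3(u)\}.
\]
Here $G_0$, $X_1$ and $X_3$ are bounded by $CM$. For $z\in\mathcal O$ we have $|G|\le\eps$ at $(0,0)$, $(1,0)$ and $(0,1)$. We will move the last two points along the directions
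\[
D_1(s):=(1-s,-s),\qquad D_3(s):=(-s,1-s),\qquad s\in[0,1].
\]

\pt{Part 1 (One of the two rotations is possible):}
Let $m_j(z):=\min_{s\in[0,1]}\max_{u\in U}(sS-X_j)$ and $m_*:=\kappa\eps^2/M$. We claim that $\max\{m_1,m_3\}\ge m_*$ on $\mathcal O$. If not, there are $s,s'\in[0,1]$ with
\[
sS-m_*\le X_1\le s'S+m_*\quad\text{on }U.
\]
Since $h_{12},h_{23}\ge4\eps$, each $X_j$ takes a value at least $3\eps$ and a value at most $-3\eps$. In particular $w_{12},w_{23}\ge6\eps$. The displayed inequalities show that $S$ takes a value at least $2\eps$ and a value at most $-2\eps$. As $(s-s')S\le2m_*$, we obtain $|s-s'|\le m_*/\eps$. For small $\kappa$ this gives $|X_1-sS|\le\eps/2$ on $U$.

Let $w$ be the oscillation of $S$ on $U$. The widths $w_{12},w_{23},w_{13}$ are the oscillations of $X_1,X_3,X_1-X_3$. Thus $|w_{12}-sw|\le\eps$ and $|w_{23}-(1-s)w|\le\eps$, and
\[
w_{13}\le|2s-1|w+2\eps\le|w_{12}-w_{23}|+4\eps\le\max\{w_{12},w_{23}\}-2\eps.
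\]
This contradicts~\eqref{order}.

\pt{Part 2 (The construction):}
On $\mathcal O_j:=\{z\in\mathcal O:m_j\ge m_*/2\}$ we have $G(\rho D_j(s))\le CM-\rho m_*/2$ for $\rho\ge0$. By concavity there is a unique $\rho_j^*(z,s)>0$ with $G(\rho_j^*D_j(s))=-2\eps$. Both $\rho_j^*$ and $1/\rho_j^*$ are moderate. Moreover,
\[
G(\rho D_j(s))\ge-2\eps+\eps(1-\rho/\rho_j^*)\quad\text{for }0\le\rho\le\rho_j^*.
\]
Applying this at the smaller of two roots shows that $\rho_j^*$ is Lipschitz, with a moderate constant in $s$ and a tame constant in $z$.

The function $\rho\mapsto G(\rho D_j(0))$ attains its maximum in $(0,1)$, so on $[1,\rho_j^*(z,0)]$ it takes values in $[-2\eps,\eps]$. Consider
\[
\rho_j^*(z,s)-\max\{1-s/s_0,0\}\,(\rho_j^*(z,0)-1),
\]
where $s_0$ is small and $1/s_0$ is moderate. Smoothing this function by Lemma~\ref{lem:tools} gives a smooth $\rho_j$ on $\R^N\times[0,1]$ such that
\begin{equation}\label{rho}
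\rho_j(\cdot,0)=1,\qquad\text{and}\qquad\rho_j\ge\rho_{\min},\quad|G(\rho_jD_j(s))|\le4\eps\quad\text{on }\mathcal O_j\times[0,1].
\end{equation}
Here $\rho_{\min}\in(0,1]$, and $\rho_j$, $\partial_s\rho_j$ and $1/\rho_{\min}$ are moderate.

Let $\mathcal O'\subset\mathcal O$ be the set where $\{1,2,3\}\subset\A_{\gamma/2}$ and $h_{12},h_{23}\ge5\eps$. The set $\mathcal O'\cap\{m_j\ge m_*\}$ has a closed neighborhood, whose radius has tame reciprocal, that meets $Q$ only within $\mathcal O_j$. Let $\tilde\chi_j$ be a smooth cutoff with values in $[0,1]$ and tame derivatives, equal to $1$ on that set and supported in that neighborhood. Put $\chi_1:=\tilde\chi_1$ and $\chi_3:=(1-\tilde\chi_1)\tilde\chi_3$. By Part~1, $\chi_1+\chi_3=1$ on $\mathcal O'$.

With a logarithmic cutoff $\theta$, define
\[
r:=(a_1^2+a_3^2)^{1/2},\qquad s_j:=\chi_j\,\theta(r),\qquad b_j:=a_j-s_j(a_1+a_3),\qquad\psi_j:=\phi_2+\rho_j(z,s_j)\,b_j.
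\]
Then $\psi_j=\phi_j$ wherever $s_j=0$. On the support of $s_j$ we have $r\le r_1$ and $r|\nabla s_j|\le r_1|\nabla\chi_j|+CM\mu$. The terms of $\nabla\psi_j$ in which $s_j$ or $\rho_j$ is differentiated are therefore bounded by a tame multiple of $r_1$ plus a moderate multiple of $\mu$. Choose $1/\mu$ moderate and $1/r_1$ tame so that, on $Q$, $|\psi_j-\phi_j|\le\eps\gamma/8$ and
\begin{equation}\label{rotgrad}
\nabla\psi_j=\nabla\phi_2+\rho_j\big(\nabla a_j-s_j(\nabla a_1+\nabla a_3)\big)+O(\eps).
\end{equation}
By~\eqref{rho}, replacing $\phi_j$ by $\psi_j$ gives a $C\eps$-family with gap $\gamma/4$.

\pt{Part 3 (The new triple points):}
Suppose $1,2,3$ are $\gamma'$-active at $z\in Q\cap\Omega$ in the new family. They were $\gamma/2$-active in the old one. If $z\notin\mathcal O$, nothing has changed near $z$, and one of the two heights is below $4\eps$. If $z\in\mathcal O$, then by~\eqref{rotgrad} the new height of $\{j,2\}$ is, up to $O(\eps)$, the maximum of $G$ on the segment from $0$ to $\rho_jD_j(s_j)$.

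Suppose $z\in\mathcal O\setminus\mathcal O'$. By symmetry we may assume that the old heights satisfy $h_{12}\le h_{23}$, so $h_{12}<5\eps$. We have $G(y_1,0)\le h_{12}$ for all $y_1\ge0$, and $G(0,y_3^0)=h_{23}$ for some $y_3^0>0$. If $y_1\ge0>y_3$, the segment from $(y_1,y_3)$ to $(0,y_3^0)$ crosses the nonnegative $y_1$-axis at an interior point. Concavity then forces $G(y_1,y_3)\le h_{12}$. Since $D_1(s_1)$ lies in the quadrant $y_1\ge0\ge y_3$, the new height of $\{1,2\}$ is $O(\eps)$.

Suppose $z\in\mathcal O'$. Then $s_1+s_3=\theta(r)$, and so
\[
(1-\theta)a_j=(1-\theta)b_j+s_j(b_1+b_3),\qquad D_1(s_1)+D_3(s_3)=(1-\theta)(1,1).
\]
Since $|b_j|\le\gamma'/\rho_{\min}$, the first identity gives $(1-\theta)r\le C\gamma'/\rho_{\min}$, and hence $1-\theta\le C\gamma'/(\rho_{\min}r_0)$. For a suitable $\gamma'$ with tame reciprocal, the second identity shows that $\rho_3D_3(s_3)$ is within $\eps/M$ of a negative multiple of $D_1(s_1)$. On a line through the origin, the concave function $G$ is at most $G(0)\le\eps$ on one of the two half-lines. So one of the two new heights is $O(\eps)$.
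\end{proof}

\begin{proposition}\label{prop:two}
If there is an $\eps$-family with $k\ge3$ branches, then there is a $C\eps$-family with $k-1$ branches.
\end{proposition}
\begin{proof}
We replace the first three branches by two. Condition~\eqref{order} can be arranged by ordering these branches, but in general only locally. We therefore begin by cutting $Q$ into cells.

\pt{Part 1 (Cells):}
Let $\nu_0:=(1,0)$, and for $i=1,\dots,n$ let $\nu_i:=(1,\varsigma\mathbf e_i)$. Here $\mathbf e_i$ is the $i$th coordinate vector and $\varsigma=\kappa\eps/M$. The \emph{walls} $\Pi_i:=\{\nu_i\cdot z\in\ell\Z\}$, $i=0,\dots,n$, divide $\R^N$ into closed cells of diameter at most $C\ell/\varsigma$. Choose $1/\ell$ tame so that each width varies by at most $\eps$ on the part of each cell that lies in $Q$. In each cell meeting $Q$, we may then name the first three branches so that
\[
w_{13}\ge\max\{w_{12},w_{23}\}-2\eps.
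\]
The naming depends on the cell.

Apply Lemma~\ref{lem:cut} with $I=\{1,2,3\}$ to each $\Pi_i$. After that, apply it with each pair $I\subset\{1,2,3\}$ to each $\Pi_i$. This makes $4N$ steps. We claim that the following hold after each step, where $\gamma$ is the current gap.
\begin{enumerate}
\item[(P1)] If $(I,\Pi_i)$ has been processed, then $h_I(z)\le C\eps$ whenever $z\in Q$, $\dist(z,\Pi_i)\le\gamma$ and $I\subset\A_\gamma(z)$.
\item[(P2)] In each cell, at each $z\in Q$ with $\{1,2,3\}\subset\A_\gamma(z)$, either $h_{123}\le C\eps$ or $w_{13}\ge\max\{w_{12},w_{23}\}-C\eps$.
\end{enumerate}
Property (P2) holds initially, and each instance of (P1) is established by Lemma~\ref{lem:cut}(b). Consider a later step, with index set $I'$. Only the second alternative in Lemma~\ref{lem:cut}(a) needs attention.

Since $F$ decreases in the direction $-\nu$, Eq.~\eqref{cutgrad} bounds the new height of $I$ by the old height of $I\cup I'$ plus $O(\eps)$. The set $I\cup I'$ is either $I$ or $\{1,2,3\}$, and the latter was processed first. So (P1) persists.

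If $I'$ is a pair, then $z$ is within $\gamma$ of a wall, and (P1) gives the first alternative in (P2). If $I'=\{1,2,3\}$, then the first alternative persists by the height bound just proved. The second also persists, because the spatial part of each term $e_i\nu$ in~\eqref{cutgrad} is $O(M\varsigma)=O(\eps)$, so that all three widths are multiplied by $1-\theta$ up to $O(\eps)$. This proves the claim.

\pt{Part 2 (Separating the kinks):}
Replace $\eps$ by a constant multiple of itself, so that we have an $\eps$-family satisfying (P1) and (P2) with $C=1$. Let $\gamma$ be its gap. In each cell $\Omega$, the set $\mathcal O$ of Lemma~\ref{lem:rot} is at distance more than $\gamma$ from the walls by (P1), and~\eqref{order} holds on it by (P2). Apply that lemma in every cell. The changes have disjoint supports in $Q$ and vanish on $Q$ within distance $\gamma$ of the walls. Let $\gamma'$ be the new gap and $C_1\eps$ the height bound that the lemma provides.

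In each cell, for $j\in\{1,3\}$, define in terms of the new family
\[
Y_j:=\{z\in Q\cap\Omega:\ \{j,2\}\subset\A_{\gamma'/2}(z),\ h_{j2}(z)\ge2C_1\eps\}.
\]
Then $\dist(Y_1,Y_3)\ge\varrho$ for some $\varrho$ with tame reciprocal. Indeed, the branches and heights have tame Lipschitz constants. At a point of $Y_1$ very close to $Y_3$, all three indices would be $\gamma'$-active and both heights would exceed $C_1\eps$.

\pt{Part 3 (Merging):}
We use two colors, I and II, for the first three branches. In each cell, with its own naming, put $Q\cap\Omega$ into $S_{1,\mathrm I}$ and into $S_{3,\mathrm{II}}$. Put the points of $Q\cap\Omega$ at distance at least $\varrho/2$ from $Y_1$ into $S_{2,\mathrm I}$, and those at distance at least $\varrho/2$ from $Y_3$ into $S_{2,\mathrm{II}}$. These last two sets cover $Q\cap\Omega$. Give each remaining branch its own color on all of $Q$.

We check the hypothesis of Lemma~\ref{lem:merge} with the gap $\min\{\varrho/4,\gamma'/2\}$. Within distance $\gamma$ of a wall it follows from (P1). At any other point $z$, only the cell containing $z$ contributes. Then $I_{\mathrm I}(z)\subset\{1,2\}$, and equality implies $z\notin Y_1$, so that $h_{12}(z)<2C_1\eps$. The same argument applies to color II. Lemma~\ref{lem:merge} now yields $k-1$ branches.
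\end{proof}

\noindent\textbf{A Lower Bound for Fewer than $n+2$ Branches.} Consider the problem
\begin{equation}\label{model}
f=u,\qquad c=\tfrac12|u|^2,\qquad U=\bar B_2\subset\R^n,\qquad T=2,\qquad R=3,
\end{equation}
with a Lipschitz terminal cost $g$. For $|q|\le2$ we have $F(z,P)=p-|q|^2/2$, and the minimizing input is $-q$. For $|q|>2$ the minimizing input has norm $2$. Put $P(v):=(|v|^2/2,-v)$. We make the following assumption, which Example~\ref{ex:poly} verifies for a polynomial $g$.
\begin{enumerate}
\item[(H)] For some $z^\circ=(t^\circ,x^\circ)$ within $\frac1{10}$ of $(1,0)$, the function
\[
v\mapsto g(x^\circ+(2-t^\circ)v)+(2-t^\circ)|v|^2/2
\]
has exactly $n+2$ minimizers $v^0,\dots,v^{n+1}$ on $U$. They have norm less than $\frac54$, and the points $P(v^j)$ are affinely independent.
\end{enumerate}

\begin{proposition}\label{prop:low}
For Problem~\eqref{model} under (H), every $C^1$ function has residual at least $\kappa$, and $E_{n+1}(d)\ge\kappa(\log d\,\log\log d)^{-2}$ for $d\ge16$.
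\end{proposition}
\begin{proof}
Let $J$ be a minimum of at most $n+1$ functions of class $C^1$, and let $\delta>\Res(J)$. We may assume that $\delta$ is below any given constant.

For $z=(t,x)$ and $z'=(t',x')$ with $t<t'$, put $\cost(z,z'):=|x'-x|^2/(2(t'-t))$, and write $z\prec z'$ if $|x'-x|\le2(t'-t)$. Lemma~\ref{lem:dp} with a constant input gives
\begin{equation}\label{D1}
J(z)\le J(z')+\cost(z,z')+\delta(t'-t)\quad\text{whenever }z\prec z'.
\end{equation}
With the sampled controller and Jensen's inequality, it shows that for given $z$ and $t'$ there is $z'\succ z$ with
\begin{equation}\label{D2}
J(z')+\cost(z,z')\le J(z)+\delta(t'-t).
\end{equation}
We use these only at points reachable from a small neighborhood of $z^\circ$. All such points lie in $Q$.

\pt{Part 1 (A misplaced gradient):}
Let $V^\circ$ be the minimum value in (H). By~\eqref{D2}, $J(z^\circ)\ge V^\circ-C\delta$. Applying~\eqref{D1} with the $n+2$ optimal endpoints gives, for $z$ near $z^\circ$,
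\[
J(z)\le V^\circ+\min_jP(v^j)\cdot(z-z^\circ)+C|z-z^\circ|^2+C\delta.
\]
The mean $\bar P$ of the $P(v^j)$ is interior to their convex hull, so $\min_j(P(v^j)-\bar P)\cdot\zeta\le-\kappa|\zeta|$ for all $\zeta$. Hence $J(z)-\bar P\cdot z$ has a local maximum at a point $z^*=(t^*,x^*)$ with $|z^*-z^\circ|\le C\delta$, and $J(z^*)\le V^\circ+C\delta$.

Near $z^*$, the function $J$ is the minimum of those $\phi_i$ with $z^*\in Z_i$. It follows that
\[
\bar P\in\conv\{\nabla\phi_i(z^*):z^*\in Z_i\},
\]
since otherwise all of the corresponding functions $\phi_i-\bar P\cdot z$ would increase in a common direction.

If there is only one branch, then~\eqref{Zj} gives $F(z^*,\bar P)\le\delta$. But $F(z^*,\bar P)$ is half the variance of the $v^j$, which is a positive constant. This proves the first assertion.

In general there are at most $n+1$ of these gradients, and $\bar P$ has positive distance from the convex hull of any $n+1$ of the $P(v^j)$. So one of the gradients, $P^*$, is at distance at least $\kappa$ from every $P(v^j)$. Let $v_0$ be the input that minimizes the Hamiltonian for $P^*$. If $|v_0|<2$, then $P^*=P(v_0)+O(\delta)$ by~\eqref{Zj}. Whether or not $|v_0|<2$, we conclude that for a fixed $\kappa_0\in(0,\frac14]$,
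\begin{equation}\label{far}
|v_0-v^j|\ge\kappa_0\quad\text{for all }j.
\end{equation}

\pt{Part 2 (The velocity drifts slowly across scales):}
Put $r_m:=2^{m-m_1}(2-t^*)$ for $0\le m\le m_1$, and $z_0:=z^*+r_0(1,v_0)$. The branch with gradient $P^*$ touches $J$ from above at $z^*$, and $F(z^*,P^*)<\delta$. So for large $m_1$ we have $J(z_0)+\cost(z^*,z_0)\le J(z^*)+\delta r_0$. By~\eqref{D2}, choose successively points $z_{m+1}\succ z_m$ at times $t^*+r_{m+1}$ such that
\begin{equation}\label{B}
J(z_{m+1})+\cost(z_m,z_{m+1})\le J(z_m)+\delta r_m.
\end{equation}
Write $z_m=z^*+r_m(1,v_m)$. The velocity from $z_m$ to $z_{m+1}$ is $v_m':=2v_{m+1}-v_m$, and
\[
\cost(z^*,z_m)+\cost(z_m,z_{m+1})-\cost(z^*,z_{m+1})=r_m|v_{m+1}-v_m|^2.
\]
By induction,
\begin{equation}\label{Aineq}
J(z_m)+\cost(z^*,z_m)\le J(z^*)+\delta r_m.
\end{equation}
Adding~\eqref{B}, \eqref{Aineq} and~\eqref{D1} for the pair $(z^*,z_{m+1})$ gives $|v_{m+1}-v_m|\le2\sqrt\delta$.

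For $m=m_1$, Eq.~\eqref{Aineq} shows that $v_{m_1}$ minimizes the function in (H) up to an error $C\delta$. For small $\delta$ it is therefore within $\kappa_0/4$ of some $v^j$. By~\eqref{far} there is a largest $m_0$ with $|v_{m_0}-v^j|\ge\kappa_0$. Let $\mathcal M:=\{m:m_0<m<m_1\}$. For $m\in\mathcal M$ we have $|v_m|\le\frac32$. The numbers $|v_m-v^j|$, $m\in\mathcal M$, cross an interval of length $\kappa_0/2$ in steps of at most $2\sqrt\delta$. Hence, for any fixed $C$,
\begin{equation}\label{cover}
\text{covering }\{v_m:m\in\mathcal M\}\text{ takes at least }\kappa/\sqrt\delta\text{ balls of radius }C\sqrt\delta.
\end{equation}

\pt{Part 3 ($J$ records these velocities):}
Let $m\in\mathcal M$ and $z=z_m+\zeta$ with $|\zeta|\le\sqrt\delta\,r_m$. Then $z^*\prec z\prec z_{m+1}$. Combining~\eqref{D1} with~\eqref{Aineq} and with~\eqref{B} gives
\[
\cost(z^*,z_m)-\cost(z^*,z)-C\delta r_m\le J(z)-J(z_m)\le\cost(z,z_{m+1})-\cost(z_m,z_{m+1})+C\delta r_m.
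\]
The second derivatives of $\cost$ here are $O(1/r_m)$. By Taylor's theorem, the two outer expressions equal $P(v_m)\cdot\zeta$ and $P(v_m')\cdot\zeta$ up to $O(\delta r_m)$. Since $|v_m'-v_m|\le4\sqrt\delta$,
\begin{equation}\label{flat}
J(z_m+\zeta)=J(z_m)+P(v_m)\cdot\zeta+O(\delta r_m)\quad\text{for }|\zeta|\le\sqrt\delta\,r_m.
\end{equation}
By~\eqref{D1} and~\eqref{Aineq} we also have $|J-J(z^*)|\le Cr_m$ on this ball.

\pt{Part 4 (Polynomials cannot record many velocities):}
Now let the branches be polynomials of degree at most $d$. For each $m\in\mathcal M$, some branch $\phi_{i(m)}$ equals $J$ on at least a fraction $1/(n+1)$ of the ball in~\eqref{flat}. That set lies in $B_{3r_m}(z^*)$ and has relative measure at least $\mu:=\kappa\delta^{N/2}$ in it. Note that $\mu\le\delta$.

For each $i$, apply Lemma~\ref{lem:scales} of Appendix~B to $(\phi_i(z^*+\cdot)-J(z^*))/C$ and the radii $3r_m$ with $i(m)=i$. For all but $C\log(1/\delta)\log d$ values of $m$, the branch $\phi_{i(m)}$ is within $C\delta r_m$ of its linearization at $z^*$ throughout $B_{3r_m}(z^*)$.

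For these $m$, comparison with~\eqref{flat} gives an affine function with gradient $\nabla\phi_{i(m)}(z^*)-P(v_m)$ that is $O(\delta r_m)$ on a fixed fraction of a ball of radius $\sqrt\delta\,r_m$. Its gradient must be $O(\sqrt\delta)$. So $v_m$ is within $C\sqrt\delta$ of one of the at most $n+1$ points $-\nabla_x\phi_i(z^*)$.

Comparing with~\eqref{cover} yields
\begin{equation}\label{key}
\sqrt\delta\,\log(1/\delta)\,\log d\ge\kappa.
\end{equation}
Since $\sqrt\delta\log(1/\delta)\le C\delta^{1/4}$, this implies $\log(1/\delta)\le C\log\log d$. Substituting back into~\eqref{key} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For small $\eps$, Proposition~\ref{prop:n2} provides an $\eps$-family. At most $n$ applications of Proposition~\ref{prop:two} turn it into a $C\eps$-family with at most two branches. By Lemma~\ref{lem:poly}, $E_2(d)\le C\eps$ for large $d$. This proves Item~1.

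In class $L^+$ the required degree is tame. Thus $E_2(d)\le C\eps$ for $d\ge\exp(C\eps^{-b})$, which is the first bound of Item~2 with $a(n)=1/b$. Next apply Lemma~\ref{lem:poly} directly to Proposition~\ref{prop:n2}, with $\eps=C\lambda$ and $K=C/\gamma$. This gives $E_{n+2}(d)\le C\lambda$ for $d\ge C\lambda^{-(5N^2+8N+6)}$. The second bound follows because $5N^2+8N+6\le5(n+2)^2$.

Item~3 follows from Proposition~\ref{prop:low} and Example~\ref{ex:poly}.
\end{proof}

\section{Interpretation of the Residual Bounds}
Theorem~\ref{thm:main} is a converse to the residual certificate of~\cite{JP25}. Take any class $L$ problem, any bounded set of initial states, and $R$ large enough for Lemma~\ref{lem:dp} to apply to that set. Along any sequence of polynomial pairs whose residuals approach the infimum over all degrees, the residual tends to zero. By~\eqref{loss}, with sufficiently fast sampling the loss then tends to zero uniformly over the initial states. Each controller needs only the sign of the polynomial $\phi_1-\phi_2$ to decide which gradient to use. The proof of Lemma~\ref{lem:poly} shows that the same conclusion holds for pairs drawn from any class that is dense in $C^1(Q)$.

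Two branches suffice because a small residual does not force the gradient of $J$ to be close to that of $V^*$. The gradient only has to stay near the hypersurface $\{F=0\}$. Near a junction of kinks it can travel along this hypersurface, a little at each length scale, until the junction has simplified. Part~2 of the proof of Proposition~\ref{prop:low} limits this travel to $O(\sqrt\delta)$ per halving of the scale, and Lemma~\ref{lem:scales} limits the number of scales that a polynomial can use. With $n+2$ branches there is no need to simplify a generic junction.

Finally, we note what is not proved. The thresholds $2$ and $n+2$ are exact, but we do not claim that the exponents in Theorem~\ref{thm:main} are optimal, and the upper bounds deteriorate with $n$. The theorem also concerns the existence of good candidates. It does not give an efficient algorithm for the nonconvex problem of minimizing the residual.

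\section{Examples}
\begin{ex}\label{ex:poly}
Let $v^0=0$, and let $v^1,\dots,v^{n+1}$ be the vertices of a regular simplex inscribed in the unit sphere of $\R^n$. In Problem~\eqref{model} take
\[
g(x)=\prod_{j=0}^{n+1}|x-v^j|^2-\tfrac12|x|^2\quad\text{for }|x|\le3,
\]
extended to a Lipschitz function on $\R^n$. For $n=1$ this is $x^2(x^2-1)^2-x^2/2$. At $z^\circ=(1,0)$ the function in (H) is $\prod_j|v-v^j|^2$, whose minimizers are exactly the $v^j$. The points $P(v^j)$ with $j\ge1$ affinely span the hyperplane $p=\frac12$, which does not contain $P(v^0)=0$. So (H) holds.

This behavior is not exceptional. The minimizers are nondegenerate, so they persist as local minimizers under small changes of $z^\circ$ and $C^2$-small changes of $g$ on $\bar B_3$. The $n+1$ differences of the local minimum values have Jacobian in $z^\circ$ with rows $P(v^j)-P(v^0)$, which is invertible. By the implicit function theorem, (H) holds for all terminal costs sufficiently $C^2$-close to $g$. Hence so do the lower bounds.
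\end{ex}

\begin{ex}
Theorem~\ref{thm:main} has no analogue for the $W^{1,\infty}$ error. Take $n=1$, $f=x+u$, $U=[-1,1]$, $c=0$, $g=-|x-1|$, $T=1$ and $R\ge2$. Then
\[
V^*(t,x)=-|e^{1-t}x-1|-(e^{1-t}-1),
\]
and $\partial_xV^*$ jumps by at least $2$ across the curve $x=e^{t-1}$. A nonzero polynomial has only finitely many zeros on this arc. So any finite minimum $J$ of polynomials is smooth near some point of the arc interior to $Q$, and $\|J-V^*\|_{W^{1,\infty}(Q)}\ge1$. Nevertheless $E_2(d)\to0$, and $E_3(d)$ decays algebraically.
\end{ex}

\section{Conclusion}
For finite-horizon problems with compact input set and Lipschitz data, the $L^\infty$ HJB residual on a bounded region can always be made arbitrarily small by a minimum of two polynomials. Near-optimal controllers for such problems therefore always have a certificate of this form, although one polynomial may not suffice and the $W^{1,\infty}$ error may not converge. In the worst case the degree required grows exponentially in a power of the reciprocal tolerance when there are between $2$ and $n+1$ branches, and only polynomially when there are $n+2$. This identifies minima of $n+2$ branches as a natural class for residual-based controller synthesis. The optimal exponents, and algorithms that attain them, remain to be found.

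\section*{Appendix A: Cutoffs and Smoothing}
\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item For $\mu,r_1\in(0,1)$ put $r_0:=r_1e^{-2/\mu}$. There is a smooth \textbf{logarithmic cutoff} $\theta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,r_0]$ and to $0$ on $[r_1,\infty)$, with $r|\theta'(r)|\le\mu$ and $r^2|\theta''(r)|\le C$. If $1/\mu$ is moderate and $1/r_1$ is tame, then $1/r_0$ is tame.
\item Let $Y\subset Q$ be compact. Suppose $e:Y\times[0,1]\to\R$ has a moderate bound, is Lipschitz in $s$ with a moderate constant and in $z$ with a tame constant, and has a constant value $e_0$ at $s=0$. Then for any tolerance with moderate reciprocal, there is a smooth $\tilde e$ on $\R^N\times[0,1]$ within that tolerance of $e$ on $Y\times[0,1]$. It satisfies $\tilde e(\cdot,0)=e_0$, both $\tilde e$ and $\partial_s\tilde e$ are moderate, and all its derivatives of order at most two are tame.
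\end{enumerate}
\end{lemma}
\begin{proof}
For Item~1 take $\theta(r)=\vartheta(\mu\log(r_1/r))$, where $\vartheta$ is a fixed smooth function that equals $0$ on $(-\infty,0]$ and $1$ on $[2,\infty)$, with $0\le\vartheta'\le1$.

For Item~2 we may assume $e_0=0$. Choose a radius, with tame reciprocal, such that $e(\cdot,s)$ varies by at most half the tolerance on balls of that radius. Take smooth $\chi_i\ge0$ with tame derivatives, supported in such balls with centers $z_i\in Y$ and bounded overlap, such that $\sum_i\chi_i\le1$ with equality on $Y$. Let $e_i(s)$ be a mollification of $e(z_i,\cdot)$, extended constantly outside $[0,1]$, minus its value at $s=0$. For a mollification radius with moderate reciprocal, $e_i$ is within half the tolerance of $e(z_i,\cdot)$, and its Lipschitz constant is no larger. Put $\tilde e(z,s):=\sum_i\chi_i(z)e_i(s)$.
\end{proof}

\section*{Appendix B: Polynomials Observed at Many Scales}
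A branch may be enormous where it is not minimal, so its degree alone does not bound its derivatives. The next lemma takes the place of such a bound.

\begin{lemma}\label{lem:scales}
Let $\phi$ be a polynomial on $\R^N$ of degree at most $d$, where $d\ge2$. Let $\mu\in(0,\frac12]$, and let $r_1,r_2,\dots$ be finitely many positive radii with $r_{i+1}\le r_i/2$. Suppose that each ball $B_{r_i}(0)$ has a subset of relative measure at least $\mu$ on which $|\phi|\le r_i$. Then for all $i\ge C\log(1/\mu)\log d$, where $C$ depends only on $N$,
\[
|\phi(z)-\phi(0)-\nabla\phi(0)\cdot z|\le\mu r_i\quad\text{on }B_{r_i}(0).
\]
\end{lemma}
\begin{proof}
For a polynomial $\psi$, let $a_j(\psi)$ be the maximum modulus on the unit ball of its homogeneous part of degree $j$. Suppose $\deg\psi\le m$, and let $\Sigma\subset B_r(0)$ have relative measure at least $\mu$. The Remez inequality of~\cite{BG} states that
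\[
\sup_{B_r(0)}|\psi|\le(4N/\mu)^m\sup_\Sigma|\psi|.
\]
By Bernstein's inequality, a univariate polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $3^m$ on the complex unit disc. Its coefficients are then at most $3^m$ in modulus. Applying this on lines through the origin, and using $m+1\le2^m$, gives
\begin{equation}\label{remez}
\sum_ja_j(\psi)r^j\le K^m\sup_\Sigma|\psi|,\qquad K:=24N/\mu.
\end{equation}

Put $S(r):=\sum_ja_j(\phi)r^{j-1}$. By~\eqref{remez}, $S(r_1)\le K^d$. Suppose that $S(r_i)\le K^l$ for an integer $l\ge1$, and that $r_{i'}\le r_i/K^2$. Let $m:=\lceil l/2\rceil$. The terms with $j>m$ contribute at most $K^lK^{-2m}\le1$ to $S(r_{i'})$. Hence the Taylor polynomial of $\phi$ of degree $m$ is bounded by $2r_{i'}$ on the given subset of $B_{r_{i'}}(0)$. Applying~\eqref{remez} to it gives
\[
S(r_{i'})\le2K^m+1\le K^{m+1}.
\]
So advancing $\lceil2\log_2K\rceil$ indices replaces the exponent $l$ by $l'=\lceil l/2\rceil+1$, and $l'-3\le(l-3)/2$. After $\lceil\log_2d\rceil$ such steps we reach a radius $r_i$ with $S(r_i)\le K^4$. For every $r\le r_i/K^5$ we then have
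\[
\sum_{j\ge2}a_j(\phi)r^{j-1}\le1/K\le\mu,
\]
which proves the lemma.
\end{proof}

\end{document}
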